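# A Short Proof of the PAC Guarantee for Bayesian Active Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that learns from human demonstrations should come with a reliability guarantee that is easy to check. Bajgar et al. (2025) gave a guarantee for active inverse reinforcement learning with a Boltzmann-rational expert. Their acquisition function, PAC-EIG, gains a fixed amount of information per query until a probably-approximately-correct (PAC) policy is available, which bounds the expected number of queries. We give a short, self-contained proof of both statements. It follows a single number: the probability of the expert's most likely action minus the probability of the apprentice's action. This removes the need to select an alternative action and to estimate how often the expert plays it. With the same algorithm and no extra assumptions, both bounds improve by a factor of at least $(|\mathcal A|-1)^2$, where $\mathcal A$ is the action space.

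## 1 Introduction

People often find it easier to demonstrate a task than to specify its reward. Bayesian *inverse reinforcement learning* (IRL) turns demonstrations into a posterior over rewards, from which a learner derives an *apprentice policy*. In *active* IRL, the learner also chooses where each demonstration starts. We would like to know how many demonstrations it needs before the apprentice can be trusted.

Bajgar et al. (2025) answer this question for an acquisition function based on expected information gain (EIG). Their main theorem says that some query is informative whenever the PAC condition fails. Most of its proof concerns one alternative action, which must have a good chance both of beating the apprentice's action and of being played by the expert.

We show that no such action needs to be found. Any sufficiently better action, however rarely played, certifies that the apprentice's action is less likely than the *most likely* one by a fixed factor. The most likely action automatically has probability at least $1/|\mathcal A|$.

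This paper makes two contributions:

1. We derive the minimum information gain theorem from this observation, a Bellman inequality and one chain of inequalities. The resulting constant is at least as good as the original in every case.
2. We deduce the bound on the expected number of demonstrations by a telescoping sum that accounts for the random stopping time.

## 2 Task formulation

Consider a Markov decision process with a finite state space $\mathcal S$ and a finite action space $\mathcal A$ of size $k\ge2$. The transition probabilities $p$, the discount $\gamma\in(0,1)$ and the initial distribution $\rho$ are known. As in the proofs of Bajgar et al., value functions are stationary. Termination can be modelled by an absorbing state, and a finite horizon by including time in the state.

The reward $r:\mathcal S\times\mathcal A\to\mathbb R$ is drawn from an arbitrary prior. The expert acts according to

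$$
\pi^{\mathrm E}_r(a\mid s)=\frac{\exp(\beta Q_r^*(s,a))}{\sum_{a'}\exp(\beta Q_r^*(s,a'))},\tag{1}
$$

where $Q^*_r$ is the optimal Q-function and $\beta>0$ is known. At step $n\ge0$, the learner holds data $\mathcal D_n$ and chooses a state. It receives an expert trajectory $\tau_{n+1}$ that starts there and contains at least one action.

For a policy $\pi:\mathcal S\to\mathcal A$ with value function $V_r^\pi$, the *regret* and the *immediate regret* are

$$
R_r^\pi=\sum_s\rho(s)\bigl(V_r^*(s)-V_r^\pi(s)\bigr),\qquad R^*_{\pi,r}(s)=V_r^*(s)-Q_r^*(s,\pi(s)),
$$

where $V^*_r(s)=\max_aQ^*_r(s,a)$. Given $\epsilon>0$ and $\delta\in(0,1)$, we call $\pi$ *$(\epsilon,\delta)$-PAC* at step $n$ if $\mathbb P[R^\pi_r\ge\epsilon\mid\mathcal D_n]\le\delta$.

**Notation.** We write $x_+=\max\{x,0\}$ and

$$
\eta=(1-\gamma)\epsilon,\qquad c=1-e^{-\beta\eta}.
$$

Probability, expectation, entropy and mutual information under the posterior given $\mathcal D_n$ are denoted by $\mathbb P_n$, $\mathbb E_n$, $H_n$ and $I_n$. Logarithms are natural.

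We use three textbook facts from information theory (Cover and Thomas, 2006):

- For finite-valued $Y$, we have $I(X;Y)=H(Y)-H(Y\mid X)=\mathbb E\,D_{\mathrm{KL}}(P_{X\mid Y}\|P_X)$.
- Replacing $X$ or $Y$ by a function of itself cannot increase $I(X;Y)$.
- Probability vectors satisfy Pinsker's inequality, $2D_{\mathrm{KL}}(q\|q')\ge\|q-q'\|_1^2$.

## 3 Related work

Bayesian IRL is due to Ramachandran and Amir (2007), and active IRL to Lopes et al. (2009). We first describe the proof that we simplify, then the origins of our tools, and finally guarantees in other settings.

### 3.1 The existing analysis of PAC-EIG

The only earlier proof we know of is that of Bajgar et al. (2025). It locates a state where the apprentice's action may be optimal but may also be poor, and then proceeds as follows:

1. A pigeonhole argument over actions selects an alternative $a'$.
2. A conditional probability calculation shows that, given that $a'$ is much better than the apprentice's action, the expert plays it with probability at least $1/(k(k-1))$.
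3. This separates two conditional action distributions in total variation. Pinsker's inequality and the triangle inequality turn the separation into information about the regret relative to $a'$.
4. The bound is transferred from that one comparison to the full regret variable.

In our proof, steps 1, 2 and 4 disappear, and step 3 becomes an inequality for one scalar. Steps 1 and 2 are also the source of the factor $(k-1)^3$ in the original bound.

We keep their overall plan, including the contrast between an optimal and a poor apprentice action and the use of Pinsker's inequality. Our Lemma 1 condenses their Lemmas 1 and 2, which they relate to the performance difference lemma of Kakade and Langford (2002). We prove it in full.

### 3.2 Information gain and margins

Russo and Van Roy (2016; 2018) bound information gain from below by squared deviations of a scalar, and sum the gains against a prior entropy. We use the same technique. Our scalar is, up to sign and truncation at zero, the multiclass margin used in classification (Schapire et al., 1998). The stopping-time calculation is a standard drift argument.

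### 3.3 Other settings

Melo and Lopes (2013) analyse generalized binary search over finitely many rewards, with a different noise model and a neighbourliness condition. Metelli et al. (2021) and Lindner et al. (2022) treat optimal experts. Villin et al. (2026) obtain transfer guarantees by selecting the dynamics under which an entropy-regularized expert acts. These results do not cover PAC-EIG.

## 4 Method

### 4.1 PAC-EIG

We recall the algorithm of Bajgar et al. For a state $s$ and actions $b,a$, define the label

$$
E_{s,b,a}=\begin{cases}
\text{correct}&\text{if }Q_r^*(s,a)-Q_r^*(s,b)\le0,\\
\text{approximately correct}&\text{if }0<Q_r^*(s,a)-Q_r^*(s,b)<\eta,\\
\text{not correct}&\text{if }Q_r^*(s,a)-Q_r^*(s,b)\ge\eta.
\end{cases}
$$

Let $E$ be the collection of all labels. The discretized regret of a policy $\pi$ is the subcollection $E^\pi=(E_{s,\pi(s),a})_{s,a}$.

At step $n$, the apprentice policy $\pi^{\mathrm A}_n$ picks in each state an action with the highest posterior probability of being optimal. The learner queries a state $s$ that maximizes

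$$
\alpha_n(s)=I_n\bigl(\tau;E^{\pi^{\mathrm A}_n}\bigr),
$$

where $\tau$ is a fresh expert trajectory from $s$. Ties are broken by any fixed rule.

### 4.2 The margin of the apprentice's action

Fix an action $b$, which will be the apprentice's action in the queried state. For $q\in\mathbb R^{\mathcal A}$, define the *margin*

$$
m(q)=\max_a q(a)-q(b).
$$

Each map $q\mapsto q(a)-q(b)$ is 1-Lipschitz in the $\ell_1$ norm, so their maximum is too:

$$
|m(q)-m(q')|\le\|q-q'\|_1.\tag{2}
$$

## 5 Producing a PAC Policy

The argument has three steps, proved in Appendix A:

1. If the apprentice is not PAC, then in some state its immediate regret is at least $\eta$ with probability greater than $\delta/|\mathcal S|$.
2. Given the labels, the expert's action distribution in that state has margin $0$ if the apprentice's action is optimal, and margin at least $c/k$ if its immediate regret is at least $\eta$. Both cases have appreciable probability, so the expert's action is informative.
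3. The total expected information gained cannot exceed the prior entropy of $E$.

**Theorem 1.** *Let $\epsilon>0$ and $\delta\in(0,1)$. Suppose that $\pi^{\mathrm A}_n$ is not $(\epsilon,\delta)$-PAC at step $n$, as happens in particular when no policy is. Then some state $s$ satisfies*

$$
\alpha_n(s)\ge\kappa:=\frac{\delta\,(1-e^{-\beta(1-\gamma)\epsilon})^2}{2k^2\,(|\mathcal S|+k\delta)}.
$$

**Theorem 2.** *Suppose that the prior entropy of $E$ is at most $h_{\max}$. Run PAC-EIG, and let $N$ be the first step $n\ge 0$ at which $\pi^{\mathrm A}_n$ is $(\epsilon,\delta)$-PAC, with $N=\infty$ if there is none. Then*

$$
\mathbb E[N]\le h_{\max}/\kappa .
$$

**Recovering the original theorems.** Theorems 1 and 2 of Bajgar et al. assume $\delta\le\frac12$ and have

$$
\mathrm{EIG}_{\min}(\epsilon,\delta)=\frac{\delta c^2}{4k^2(k-1)^3|\mathcal S|}
$$

in place of $\kappa$. For such $\delta$ and $k\ge2$, we have $|\mathcal S|+k\delta\le(1+k/2)|\mathcal S|\le2(k-1)|\mathcal S|$. Hence

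$$
\kappa\ge(k-1)^2\,\mathrm{EIG}_{\min}(\epsilon,\delta),
$$

and both original theorems follow, for single-action and trajectory queries alike. As $|\mathcal S|$ grows, the ratio $\kappa/\mathrm{EIG}_{\min}$ tends to $2(k-1)^3$.

## 6 Discussion and conclusion

The guarantee for PAC-EIG comes from one property of the labels. They distinguish the case where the apprentice's action is the expert's most likely choice from the case where it trails that choice by a fixed margin. Measuring this margin directly shortens the proof and improves the dependence on the number of actions.

Like the original theorems, ours concern the exact posterior and the exact acquisition function, and do not account for Monte Carlo error. We do not claim that the bound on the number of demonstrations is optimal.

## Appendix A: Theoretical Analysis

We first find a state worth querying.

**Lemma 1.** *If $\pi$ is not $(\epsilon,\delta)$-PAC at step $n$, then $\mathbb P_n[R^*_{\pi,r}(s)\ge\eta]>\delta/|\mathcal S|$ for some state $s$.*

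*Proof.* Fix $r$ and put $\ell=V^*_r-V_r^\pi$. The Bellman equations give

$$
\ell(s)=R^*_{\pi,r}(s)+\gamma\sum_{s'}p(s'\mid s,\pi(s))\,\ell(s')\le R^*_{\pi,r}(s)+\gamma\max\ell .
$$

At a state maximizing $\ell$, this yields $R^*_{\pi,r}(s)\ge(1-\gamma)\max\ell\ge(1-\gamma)R^\pi_r$. So the $|\mathcal S|$ events $\{R^*_{\pi,r}(s)\ge\eta\}$ cover the event $\{R_r^\pi\ge\epsilon\}$, whose probability exceeds $\delta$. The union bound finishes the proof. ∎

The next lemma contains the simplification.

**Lemma 2.** *Fix a policy $\pi$ and a state $s$, and put $b=\pi(s)$. Let $A$ be a fresh expert action at $s$, and let $q=\mathbb P_n[A=\cdot\mid E^\pi]$ be its distribution given the labels. Then, almost surely,*

$$
m(q)=0\ \text{ if }R^*_{\pi,r}(s)=0,\qquad\qquad m(q)\ge c/k\ \text{ if }R^*_{\pi,r}(s)\ge\eta .
$$

*Proof.* Fix a value of $E^\pi$ that has positive probability. Then $q$ is the posterior average of the distributions $\pi_r^{\mathrm E}(\cdot\mid s)$ over the rewards that produce this value.

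In the first case, every label $E_{s,b,a}$ is "correct". By (1), each distribution in the average attains its maximum at $b$. Hence so does $q$, and $m(q)=0$.

In the second case, some label $E_{s,b,a}$ is "not correct". For this $a$, each distribution in the average satisfies $\pi^{\mathrm E}_r(b\mid s)\le e^{-\beta\eta}\pi^{\mathrm E}_r(a\mid s)$ by (1). Averaging gives

$$
q(b)\le e^{-\beta\eta}q(a)\le e^{-\beta\eta}\max q.\tag{3}
$$

Thus $m(q)\ge c\max q\ge c/k$. ∎

We can now bound the information gain.

**Proof of Theorem 1.** Let $\pi=\pi_n^{\mathrm A}$. Take $s$ from Lemma 1, and $b$, $A$ and $q$ from Lemma 2. Some action is always optimal at $s$, and $b$ is the most likely to be, so $\mathbb P_n[R^*_{\pi,r}(s)=0]\ge1/k$. With $\bar q=\mathbb E_n q$ and $t=m(\bar q)$,

$$
\begin{aligned}
2I_n(A;E^\pi)&=2\,\mathbb E_n D_{\mathrm{KL}}(q\|\bar q)\\
&\ge\mathbb E_n\bigl[(m(q)-t)^2\bigr]&&\text{by Pinsker and (2)}\\
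&\ge\frac{t^2}{k}+\frac{(c/k-t)_+^2}{|\mathcal S|/\delta}&&\text{by Lemmas 1 and 2}\\
&\ge\frac{(c/k)^2}{k+|\mathcal S|/\delta}=2\kappa&&\text{by Cauchy–Schwarz.}
\end{aligned}\tag{4}
$$

The third line keeps only the two disjoint events of Lemma 2. The last uses $x^2/u+y^2/v\ge(x+y)^2/(u+v)$ and $t+(c/k-t)_+\ge c/k$. A trajectory from $s$ contains its first action, so $\alpha_n(s)\ge I_n(A;E^\pi)\ge\kappa$. ∎

It remains to add up the gains.

**Proof of Theorem 2.** Given $\mathcal D_n$, the query and the apprentice policy are fixed, and $E^{\pi_n^{\mathrm A}}$ is a function of $E$. Theorem 1 and the nonnegativity of mutual information therefore give

$$
H_n(E)-\mathbb E_n[H_{n+1}(E)]=I_n(\tau_{n+1};E)\ge\max_s\alpha_n(s)\ge\kappa\,\mathbf 1\{N>n\}.
$$

Take expectations and sum over $0\le n<M$. The left side telescopes. Entropy is nonnegative and conditioning does not increase it on average, so

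$$
\kappa\,\mathbb E[\min\{N,M\}]\le\mathbb E[H_0(E)]\le h_{\max}.
$$

Letting $M\to\infty$ proves the claim by monotone convergence. ∎

**Corollary 1.** *For every prior,*

$$
\mathbb E[N]\le\frac{2\log(3)\,k^3(k-1)\,|\mathcal S|\,(|\mathcal S|+k\delta)}{\delta\,(1-e^{-\beta(1-\gamma)\epsilon})^2}.
$$

*Proof.* We count labels as Bajgar et al. do. Those with $a=b$ are constant, and the other $|\mathcal S|k(k-1)$ take at most three values each. So Theorem 2 applies with $h_{\max}=|\mathcal S|k(k-1)\log3$. ∎

### A.1 Notes on possible improvements

The following refinement is not needed for the results above. Applying the margin to the entrywise square root of $q$ saves a further factor of order $k$.

From $-\log x\ge1-x$ with $x=\sqrt{\bar q(a)/q(a)}$, we get the standard bound $D_{\mathrm{KL}}(q\|\bar q)\ge\|\sqrt q-\sqrt{\bar q}\|_2^2$. The argument for (2) shows that $m$ is $\sqrt2$-Lipschitz in the $\ell_2$ norm. Hence

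$$
2D_{\mathrm{KL}}(q\|\bar q)\ge\bigl(m(\sqrt q)-m(\sqrt{\bar q})\bigr)^2.
$$

In the first case of Lemma 2, $m(\sqrt q)=0$. In the second, (3) gives

$$
m(\sqrt q)\ge\frac{1-e^{-\beta\eta/2}}{\sqrt k}\ge\frac{c}{2\sqrt k}.
$$

The inequalities in (4) thus hold with $m(\sqrt q)$, $m(\sqrt{\bar q})$ and $c/(2\sqrt k)$ in place of $m(q)$, $t$ and $c/k$. Both theorems therefore remain true when the factor $k^2$ in the denominator of $\kappa$ is replaced by $\min\{k^2,4k\}$.
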